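# PseuZO Revisited: A Short Convergence Proof under a Hessian Trace Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods train neural networks without backpropagation, and their speed is often explained by a low effective dimension $\alpha_1$. For the PseuZO algorithm, Yue, Yang, Xiao and Lin state the complexity $O(\max\{\alpha_1L\epsilon^{-2},\alpha_1L\sigma_2^2\epsilon^{-4}\})$. We give a short, self-contained proof of this rate with their numerical constants. The momentum is absorbed into the step before any expectation is taken, which leaves a single Taylor remainder to estimate. For the Gaussian estimator used by the algorithm, we estimate it under the original pointwise trace assumption, by conditioning on one coordinate and integrating by parts in the others. The formal version of the original theorem is false as printed, so we cannot prove it verbatim. It needs a bound on the bias of the estimator and, for general estimators, a further curvature hypothesis. We give a counterexample for each omission.

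## 1 Introduction

Zeroth-order optimization replaces gradients by differences of function values [5, 8]. It needs little memory, which has made it attractive for fine-tuning large language models [7]. Its classical guarantees lose a factor equal to the number $d$ of parameters, and several analyses replace $d$ by a measure of the Hessian spectrum [2, 7, 9, 11].

Yue, Yang, Xiao and Lin [12] introduced PseuZO for the composite problem

$$\min_{x\in\mathbb R^d}\ \mathcal F(x)=\mathbb E_z\,g(h(x;z)).\tag{1}$$

Their main theorem (Theorem 4, stated formally as Theorem 8) bounds its complexity through the trace of the Hessian. The proof carries the momentum and the finite-difference error separately through both orders of a Taylor expansion.

That proof has two gaps. A bias term disappears between its equations (24) and (26). Also, its equation (23) bounds the Taylor remainder by a quadratic form that is afterwards treated as positive semidefinite and independent of the random direction. A pointwise bound on the Hessian trace does not supply such a form.

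In this paper, we shorten the argument and close both gaps. Our contributions are as follows.

1. We write PseuZO as SGD with one perturbation. With the quadratic model used in [12], the four displays (11)–(14) replace the twelve displays of the original proof.
2. For the PseuZO algorithm itself, we remove the quadratic model with one lemma on Gaussian vectors (Lemma 7). This proves Theorem 4 of [12] under the curvature assumption stated there.
3. We show that neither of the hypotheses we add to Theorem 8 of [12] can be omitted (Appendix B).

## 2 Related work

**Biased stochastic gradients.** Our proof, like that of [12], follows the descent-and-telescoping scheme of Ghadimi and Lan [5]. Treating all systematic errors as one bias is the viewpoint of Ajalloeian and Stich [1], who also show that bias limits the attainable accuracy. The Gaussian estimator is analyzed by Nesterov and Spokoiny [8]. The bias bound of order $\mu\sqrt d$, which we reprove, appears in Berahas et al. [3].

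**Effective dimension.** Yue et al. [11] obtain trace-dependent rates for the two-point method on quadratics. Malladi et al. [7] assume that one matrix of small trace dominates the Hessian near each iterate. Peng, Tang and Jia [9] treat the two-point method under a dominating matrix, and a three-point method under a pointwise bound on the sum of the positive eigenvalues.

**Pointwise curvature bounds.** The closest result to Lemma 7 is due to Akiyama [2]. That paper points out that the Hessian is evaluated at direction-dependent points, and it bounds the expected Taylor remainder without a dominating matrix. It assumes a bound on the sum of the *absolute* eigenvalues, and uses rotational symmetrization, the Gaussian Poincaré inequality and an integrated Bochner identity. We also estimate the remainder directly and use the Poincaré inequality. However, we need only smoothness and an upper bound on the signed trace, and we use neither symmetrization nor the Bochner identity. On the other hand, [2] allows a dimension-free smoothing radius, while we keep the radius of [12]. We know of no other proof of the PseuZO theorem.

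## 3 The pseudo-zeroth-order framework

### 3.1 The PseuZO algorithm

Fix $x_0$ and set $A_{-1}=0$. At step $t$, Algorithm 1 of [12] draws a sample $z_t$ and an independent $\xi_t\sim\mathcal N(0,I_d)$. It computes $e_t=\nabla g(h(x_t;z_t))$ and

$$B_t=\frac{h(x_t+\mu\xi_t;z_t)-h(x_t;z_t)}{\mu}\,\xi_t^\top,\tag{2}$$

$$A_t=(1-\lambda_t)B_t+\lambda_tA_{t-1},\qquad x_{t+1}=x_t-\eta A_t^\top e_t.\tag{3}$$

We call (2) the *Gaussian estimator*. As in [12], we also consider (3) with more general estimators $B_t$.

### 3.2 Convergence of the algorithm

Let $\mathbb E_t$ denote expectation given the history before step $t$. Write $a_t=\nabla_x\,g(h(x_t;z_t))$ for the stochastic gradient and $\|y\|_Q^2=y^\top Qy$. We assume $\Delta=\mathcal F(x_0)-\inf\mathcal F<\infty$.

**Assumption 1.** $\mathcal F$ is $C^2$, and at every point $\|\nabla^2\mathcal F\|_{\rm op}\le L$ and $\operatorname{tr}\nabla^2\mathcal F\le\alpha_1L$.

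**Assumption 2.** The Jacobian of $h(\cdot;z)$ is $L_h$-Lipschitz, $\|\nabla g\|\le L_g$, and

$$\mathbb E_ta_t=\nabla\mathcal F(x_t),\qquad \mathbb E_t\|a_t\|^2\le\|\nabla\mathcal F(x_t)\|^2+\sigma_2^2.\tag{4}$$

**Assumption 3 (general estimators).** We have $B_t^\top e_t=N_t^\top a_t+r_t$, where

$$\mathbb E_t\|r_t\|^2\le\tfrac14\mu^2L_g^2L_h^2(d+6)^3.\tag{5}$$

Given the history and $z_t$, for every vector $a$ and every $Q\succeq0$,

$$\mathbb EN_t=I,\qquad \mathbb E\|N_t^\top a\|_Q^2\le3\operatorname{tr}(Q)\|a\|^2.\tag{6}$$

These are Assumptions 6 and 7 of [12], with $r_t$ in place of $M_t^\top e_t$. We read them as equations (24) and (27) of [12] use them. Thus $\sigma_2^2$ bounds the variance of $a_t$, (6) holds conditionally on the sample, and $\lambda_t$ is determined by the history. For the Gaussian estimator, we set $N_t=\xi_t\xi_t^\top$ and $r_t=B_t^\top e_t-N_t^\top a_t$.

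We treat two settings.

- **(G)** $B_t$ is the Gaussian estimator and $\alpha_1\ge1$, the usual range of an effective dimension.
- **(Q)** $B_t$ satisfies Assumption 3, and the quadratic model of [12, (23)] holds. That is, for some $Q_t\succeq0$ determined by the history, with $\operatorname{tr}Q_t\le\alpha_1L$,

$$\mathbb E_t\mathcal F(x_{t+1})\le\mathcal F(x_t)+\mathbb E_t\Big[\langle\nabla\mathcal F(x_t),x_{t+1}-x_t\rangle+\tfrac12\|x_{t+1}-x_t\|_{Q_t}^2\Big].\tag{7}$$

**Theorem 4 (Informal).** *Under Assumptions 1 and 2, in either setting and for suitable $\mu$, $\lambda_t$ and $\eta$, PseuZO reaches an $\epsilon$-stationary point in $O(\Delta\max\{\alpha_1L\epsilon^{-2},\alpha_1L\sigma_2^2\epsilon^{-4}\})$ iterations.*

Appendix A contains the formal statement and the proof.

**Remark 5.** An iteration of (2)–(3) evaluates $h$ twice, so the same bound holds for function evaluations. In setting (G) the Hessian may be indefinite, and no dominating matrix is required.

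## 4 Conclusion

The convergence rate of PseuZO follows from one estimate of a Taylor remainder. A quadratic model gives this estimate in one line, and for Gaussian directions a pointwise trace bound is enough. Our result has two limitations. Estimators other than (2) are covered only under (7). Also, as in [12], the momentum must be small enough to act as a perturbation, so the theorem does not show that momentum helps.

## A Formal statement and proof of Theorem 4

Throughout, $m=\max\{\sigma_2,\epsilon\}$.

**Theorem 6 (Formal version of Theorem 4).** *Let Assumptions 1 and 2 hold, in setting (G) or (Q). Suppose that, almost surely,*

$$\mu\le\frac{m}{L_gL_h(d+6)^{3/2}},\quad 0\le\lambda_t\le\min\Big\{\frac{\epsilon}{16\|A_{t-1}^\top e_t\|+\epsilon},\,0.99\Big\},\quad \eta\le\min\Big\{\frac1{48\alpha_1L},\frac{\epsilon^2}{400\alpha_1L\sigma_2^2}\Big\},\tag{8}$$

$$\|\mathbb E_tr_t\|\le\epsilon/2.\tag{9}$$

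*Then for every integer $T\ge1600\Delta/(\eta\epsilon^2)$,*

$$\mathbb E\sum_{t<T}(1-\lambda_t)\|\nabla\mathcal F(x_t)\|^2\le\epsilon^2\,\mathbb E\sum_{t<T}(1-\lambda_t).\tag{10}$$

*Moreover, $\tau=\inf\{t:\|\nabla\mathcal F(x_t)\|\le\epsilon\}$ satisfies $\mathbb E\tau\le1200\Delta/(\eta\epsilon^2)$.*

The conditions (8), the iteration count and the weighted average in (10) are those of [12]. The added condition (9) is automatic if $m$ is replaced by $\epsilon$ in (8). In setting (G) it already follows from (8) whenever $\sigma_2\le(d+6)\epsilon/2$ (Remark 8).

**Proof of Theorem 6.** Put $G_t=\|\nabla\mathcal F(x_t)\|$, $\gamma_t=\eta(1-\lambda_t)$ and $w_t=\frac{\lambda_t}{1-\lambda_t}A_{t-1}^\top e_t$. The condition on $\lambda_t$ says that $\eta/100\le\gamma_t\le\eta$ and $\|w_t\|\le\epsilon/16$. The update (3) becomes

$$x_{t+1}=x_t-\gamma_tv_t,\qquad v_t=N_t^\top a_t+r_t+w_t.\tag{11}$$

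Define the rescaled Taylor remainder $\psi_t$ by

$$\mathcal F(x_t-\gamma_tv)=\mathcal F(x_t)-\gamma_t\langle\nabla\mathcal F(x_t),v\rangle+L\gamma_t^2\,\psi_t(v).\tag{12}$$

We claim that $\mathbb E_t\psi_t(v_t)\le8\alpha_1(G_t^2+m^2)$. In setting (G), this is Lemma 7 below. In setting (Q), (5) and (8) give $\mathbb E_t\|r_t+w_t\|^2\le m^2$. Hence, by (7), (6) and (4),

$$L\,\mathbb E_t\psi_t(v_t)\le\mathbb E_t\|N_t^\top a_t\|_{Q_t}^2+\mathbb E_t\|r_t+w_t\|_{Q_t}^2\le\alpha_1L\,(3G_t^2+4m^2),\tag{13}$$

which proves the claim.

By (8), $\eta\alpha_1L\le1/48$ and $\eta\alpha_1Lm^2\le\epsilon^2/48$. By (9), $\mathbb E_tv_t$ lies within $9\epsilon/16$ of $\nabla\mathcal F(x_t)$. So (12) gives

$$\mathbb E_t\mathcal F(x_{t+1})-\mathcal F(x_t)\le\gamma_t\Big(-G_t^2+\frac9{16}\epsilon G_t+\frac{G_t^2+\epsilon^2}6\Big)\le-\frac{\gamma_t}2\Big(G_t^2-\frac56\epsilon^2\Big),\tag{14}$$

where we used $\frac9{16}\epsilon G_t\le\frac13G_t^2+\frac14\epsilon^2$.

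Summing over $t<T$ gives $\mathbb E\sum\gamma_tG_t^2\le2\Delta+\frac56\epsilon^2\,\mathbb E\sum\gamma_t$. Since $2\Delta\le\eta T\epsilon^2/800\le\frac18\epsilon^2\sum\gamma_t$, this proves (10).

Finally, the event $\{t<\tau\}$ is determined by the history, and on it the right side of (14) is at most $-\eta\epsilon^2/1200$. Multiplying (14) by its indicator and summing gives $\frac{\eta\epsilon^2}{1200}\mathbb E\min\{\tau,k\}\le\Delta$ for every $k$. Let $k\to\infty$. ∎

It remains to bound the remainder for the Gaussian estimator. We use three standard facts about $\xi\sim\mathcal N(0,I_d)$. Here $f$ is a $C^1$ function whose gradient grows at most polynomially.

- Integration by parts [10]: $\mathbb E[\xi_if(\xi)]=\mathbb E\,\partial_if(\xi)$.
- The Poincaré inequality [4, Theorem 3.20]: $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$.
- Moments: $\mathbb E\|\xi\|^{2k}=d(d+2)\cdots(d+2k-2)$.

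**Lemma 7.** *Under Assumptions 1 and 2 and (8), in setting (G),*

$$\mathbb E_t\psi_t(v_t)\le8\alpha_1(G_t^2+m^2),\qquad\|\mathbb E_tr_t\|\le\mu L_gL_h\sqrt d.$$

**Proof of Lemma 7.** Condition on the history and on $z_t$, and drop the index $t$. Then only $\xi$ is random. Assumption 1 gives

$$\|\nabla^2\psi\|_{\rm op}\le1,\qquad\operatorname{tr}\nabla^2\psi\le\alpha_1,\qquad\|\nabla\psi(y)\|\le\|y\|,\qquad\psi(y)\le\tfrac12\|y\|^2.$$

Put $n=d+6$ and $\kappa=\mu L_gL_h\le mn^{-3/2}$. By (2), $r=\rho(\xi)\xi$, where

$$\rho(\xi)=\mu^{-1}\langle e,\,h(x+\mu\xi;z)-h(x;z)\rangle-\langle a,\xi\rangle.$$

Assumption 2 gives $\|\nabla\rho(\xi)\|\le\kappa\|\xi\|$, so $|\rho(\xi)|\le\kappa\|\xi\|^2/2$. Let $c=\mathbb E\rho$. These bounds and the Poincaré inequality give

$$|c|\le\kappa d/2\le m/2,\qquad\|\rho-c\|_{L^2}\le\kappa\sqrt d\le m/n.\tag{15}$$

For every unit vector $b$, we have $\langle b,\mathbb Er\rangle=\mathbb E[(\rho-c)\langle b,\xi\rangle]\le\kappa\sqrt d$. This proves the bias bound.

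For the remainder, we compare $v$ with $\bar v=\ell\xi+w$, where $\ell=\langle a,\xi\rangle+c$.

*The main term.* Choose a unit vector $u$ with $a=\|a\|u$, and put $P=I-uu^\top$. Write $\xi=su+\zeta$, where $s\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,P)$ are independent. The slope $\ell=\|a\|s+c$ does not depend on $\zeta$. For fixed $y$ and $\theta\ge0$, integration by parts gives the classical heat-flow identity

$$\frac{d}{d\theta}\,\mathbb E\psi(y+\theta\zeta)=\theta\,\mathbb E\operatorname{tr}\big(P\,\nabla^2\psi(y+\theta\zeta)\big).$$

Here $\operatorname{tr}(P\nabla^2\psi)=\operatorname{tr}\nabla^2\psi-u^\top\nabla^2\psi\,u\le\alpha_1+1\le2\alpha_1$ at every point. Fix $s$, take $y=\ell su+w$, and integrate from $0$ to $|\ell|$. Since $\zeta$ is symmetric,

$$\mathbb E[\psi(\bar v)\mid s]\le\psi(\ell su+w)+\alpha_1\ell^2\le\ell^2s^2+\|w\|^2+\alpha_1\ell^2.$$

Now $\mathbb E\ell^2s^2=3\|a\|^2+c^2$ and $\mathbb E\ell^2=\|a\|^2+c^2$. With $|c|\le m/2$ and $\|w\|\le m/16$, we obtain

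$$\mathbb E\psi(\bar v)\le\alpha_1(4\|a\|^2+m^2).\tag{16}$$

*The comparison.* We have $v-\bar v=(\rho-c)\xi$. Integrating $\|\nabla\psi(y)\|\le\|y\|$ along the segment from $\bar v$ to $v$ gives

$$\psi(v)-\psi(\bar v)\le\|v-\bar v\|\,\frac{\|v\|+\|\bar v\|}2\le|\rho-c|\,Y,$$

$$Y=|\langle a,\xi\rangle|\,\|\xi\|^2+\frac\kappa4\big(\|\xi\|^4+d\|\xi\|^2\big)+\|w\|\,\|\xi\|.$$

We have $\mathbb E\|\xi\|^{2k}\le n^k$ for $k\le4$, and rotation invariance gives $\mathbb E\langle a,\xi\rangle^2\|\xi\|^4=\|a\|^2\,\mathbb E\|\xi\|^6/d\le n^2\|a\|^2$. Hence $\|Y\|_{L^2}\le n(\|a\|+\kappa n/2+\|w\|)\le n(\|a\|+m)$. By Cauchy–Schwarz and (15),

$$\mathbb E\psi(v)-\mathbb E\psi(\bar v)\le m(\|a\|+m)\le\|a\|^2+2m^2.\tag{17}$$

Adding (16) and (17) gives $\mathbb E\psi(v)\le\alpha_1(5\|a\|^2+3m^2)$. Averaging over $z_t$ with (4) gives $\mathbb E_t\psi_t(v_t)\le\alpha_1(5G_t^2+8m^2)$. ∎

**Remark 8.** In setting (Q), (5) and Jensen's inequality give (9) when $\mu\le\epsilon/(L_gL_h(d+6)^{3/2})$. In setting (G), Lemma 7 gives (9) when $\mu\le\epsilon/(2L_gL_h\sqrt d)$. By (15), this last condition follows from (8) if $\sigma_2\le(d+6)\epsilon/2$. An admissible momentum determined by the history is $\lambda_t=\min\{0.99,\ \epsilon/(16L_g\|A_{t-1}\|_{\rm op}+\epsilon)\}$.

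## B Counterexamples to the printed statement

Both examples take $g(o)=o$, $h(x;z)=\mathcal F(x)\ge0$ and $\lambda_t=0$, so (4) holds for every $\sigma_2$. Both satisfy Assumptions 1–3, the conditions (8), and the side condition $\epsilon^2\le400\alpha_1L\sigma_2^2$ of [12, Theorem 8].

Let $T=\lceil1600\Delta/(\eta\epsilon^2)\rceil$. We say that the algorithm *fails* if, with probability at least $0.9$, $\|\nabla\mathcal F(x_t)\|\ge2\epsilon$ for all $t\le T$. Failure contradicts (10).

### B.1 The bias condition

**Proposition 9.** *Without (9), the algorithm can fail even when both (G) and (Q) hold.*

**Proof.** Take $d=1$, $\mathcal F(x)=1+\sin x$, $x_0=0$, $\epsilon=1/4$ and the Gaussian estimator. Then $L=L_g=L_h=\alpha_1=\Delta=1$, and (7) holds with $Q_t=1$. Assumption 3 holds because $\mathbb E\xi^4=3$ and $\mathbb E_tr_t^2\le\mu^2\,\mathbb E\xi^6/4=15\mu^2/4$.

Let $\sigma_2$ be a large integer, and take $\mu=\sigma_2/7^{3/2}$ and $\eta=\epsilon^2/(400\sigma_2^2)$. Then $\eta T=25600$. Since $0\le\mathcal F\le2$, step $t$ has length at most $2\eta|\xi_t|/\mu$. The expected length of the whole path is therefore at most $51200/\mu$, which tends to $0$ as $\sigma_2\to\infty$.

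By Markov's inequality, for large $\sigma_2$ the path stays in $[-1,1]$ with probability at least $0.9$. On that interval $\mathcal F'\ge\cos1>2\epsilon$. ∎

### B.2 The quadratic model

**Proposition 10.** *Without (7), the algorithm can fail for an estimator satisfying Assumption 3, even when $r_t=0$ and $\mathcal F$ is convex.*

**Proof.** We use a squared $\ell_p$ norm with $p$ of order $\log d$, the standard smooth substitute for the squared maximum norm (see [6]). For large even $p$, let $d=2^p$ and

$$\mathcal F(x)=\tfrac12S^{2/p},\qquad S=1+\sum_ix_i^p.$$

This function is smooth and convex, and $\partial_i\mathcal F=S^{2/p-1}x_i^{p-1}$. Differentiating again and discarding a negative semidefinite rank-one term gives

$$0\preceq\nabla^2\mathcal F\preceq(p-1)\operatorname{diag}\big((x_i^p/S)^{1-2/p}\big).$$

By Hölder's inequality the trace is at most $pd^{2/p}=4p$. We may thus take $L=L_h=p$, $L_g=1$ and $\alpha_1=4$.

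Let $b_1,\dots,b_d$ be the standard basis. Take $x_0=b_1$, $\epsilon=\sigma_2=1/4$, $\eta=1/(1600p)$ and any $\mu$ allowed by (8). Then $\|\nabla\mathcal F(x_0)\|\ge1/2$, $\Delta\le1/2$ and $T=O(p)$.

At each step, draw a uniform index $i$ and an independent $\zeta\sim\mathcal N(0,I_d)$. Set $N_t^\top=I+\sqrt d\,b_i\zeta^\top$ and $B_t=\nabla\mathcal F(x_t)^\top N_t$, so that $r_t=0$. Condition (6) holds because $\mathbb EN_t=I$ and

$$\mathbb E\|N_t^\top a\|_Q^2=\|a\|_Q^2+\operatorname{tr}(Q)\|a\|^2\le2\operatorname{tr}(Q)\|a\|^2.$$

The gradient at $x$ has the same support as $x$, so $x_t$ has at most $t+1$ nonzero coordinates. If $t\le T$ and $K=\|x_t\|_\infty\ge T+2$, then $K^p\le S\le(T+2)K^p$, and therefore

$$\|\nabla\mathcal F(x_t)\|\ge S^{2/p-1}K^{p-1}\ge K/(T+2)\ge1.$$

Suppose now that $\|\nabla\mathcal F(x_t)\|\ge1/2$. Given the history and $i$, the $i$-th coordinate of $x_{t+1}$ is Gaussian with standard deviation at least $\eta\sqrt d/2$. Hence $\|x_{t+1}\|_\infty<T+2$ has conditional probability at most $2(T+2)/(\eta\sqrt d)$.

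A union bound over the first time the gradient norm falls below $1/2=2\epsilon$ shows that this happens by time $T$ with probability at most

$$\frac{2T(T+2)}{\eta\sqrt d}=O(p^3\,2^{-p/2}).$$

This is below $0.1$ for large $p$. ∎
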